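\documentclass[a4paper]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,multicol}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\pow}{\operatorname{pow}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\x}[2]{\mbox{$[#1\mid #2]$}}

\title{A Computer-Free Proof of the Classification of\\ Frankl-Complete Families on Six Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A finite family $F$ is \emph{Frankl-complete} (FC) if every finite
union-closed family containing $F$ has a point of $\bigcup F$ in at least
half of its sets. Mari\'c, Vu\v ckovi\'c and \v Zivkovi\'c determined the
status of all families on six points, in terms of 197 FC-families and 115
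nonFC-families, by a formally verified computer search. We prove their
theorem without such a search. The main step holds on every finite ground
set: Poonen's inequalities need only be tested on families that miss at
most one singleton. Each listed family is then settled by at most six
integers, all printed here, and elementary arithmetic. A case analysis of
small graphs shows that the two lists cover all families on six points.
\end{abstract}

\section{Introduction}

\emph{Frankl's conjecture} asserts that a finite union-closed family with
a nonempty member has a point lying in at least half of its members; see
the survey \cite{BS}. Some small subfamilies, such as a singleton or a
pair, force one of their own points to have this property. They are
called \emph{FC-families}. Mari\'c, Vu\v ckovi\'c and \v Zivkovi\'c
\cite{MVZ} classified them on six points. They gave 197 FC-families and
115 nonFC-families, and showed that every family on six points inherits
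its status from one of these.

Their proof is an Isabelle/HOL development of about 20,000 lines, with
three computational parts. We replace each of them.
\begin{enumerate}
\item For each FC-family, \cite{MVZ} searches the union-closed families on
its ground set for a violation of Poonen's inequality.
Theorem~\ref{thm:reduction} removes this search, whatever the size of the
ground set. Its proof takes about a page and is the main contribution of
this paper.
\item For each nonFC-family, \cite{MVZ} checks a sequence of witness
families and multipliers obtained by integer programming. We use one
vector and six linear inequalities.
\item The covering statement is proved in \cite{MVZ} by a verified
enumeration up to isomorphism. We take complements, which turns the
relevant families into graphs with marked vertices and at most three
triples, and go through these directly.
\end{enumerate}

The two lists are part of the statement and are taken from \cite{MVZ}. No
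lemma or certificate of that paper is used, and the only result we quote
about union-closed families is Poonen's theorem. Some arithmetic remains
for each listed family, namely substituting a printed vector into explicit
inequalities. This was done by hand. Unlike the proof in \cite{MVZ}, the
present one has not been checked by a machine.

\paragraph{Overview of the paper}
Section~\ref{sec:basic} fixes the notation. Sections~\ref{sec:fc}
and~\ref{sec:nonfc} give the tests for FC and nonFC-families.
Section~\ref{sec:six} contains the classification and its certificates,
and Section~\ref{sec:concl} concludes. The longer proofs are collected in
the Appendix.

\paragraph{Related work}
Poonen \cite{Po} characterized FC-families by weights. Vaughan \cite{Va}
and Morris \cite{Mo} found candidate weights from one test family per
point, and Morris classified the FC-families on five points with computer
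help. Pulaj \cite{Pu} showed that these test families do not suffice in
general, and gave a cutting-plane algorithm; see also \cite{PW}. In our
notation they are the case $V=U_j$ of Theorem~\ref{thm:reduction}, so the
theorem says which further tests make the method exact. We know of no
earlier statement of it, and of no other proof of the six-point
classification.

Several ingredients are borrowed. Lemma~\ref{lem:nonfc} is Morris's way of
refuting the FC property, combined with the Collatz--Wielandt comparison
for nonnegative matrices. Lemma~\ref{lem:boundary} is proved by the usual
uncrossing of cuts. The function $\nu$ in the proof of
Theorem~\ref{thm:reduction} was suggested by Reimer's compression
\cite{Re}, which in effect selects one generating set for each member of a
family. We average over all generating sets instead.

\section{Basic notions}\label{sec:basic}

All sets and families are finite. We write $S+t$ and $S-t$ for
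$S\cup\{t\}$ and $S\setminus\{t\}$, and $\langle F\rangle$ for the closure
of $F$ under unions. It is immediate from the definition that a family
containing an FC-family is FC. Likewise, the status of $F$ is unchanged by
renaming points, by adding $\emptyset$, or by passing to
$\langle F\rangle$.

Let $F\subseteq\pow X$. We work throughout with the complements
$F^c=\{X\setminus A: A\in F\}$.

\begin{definition}
An \emph{extension} of $F$ is an intersection-closed family
$\D\subseteq\pow X$ such that $D\cap K\in\D$ for all $D\in\D$ and
$K\in F^c$. A \emph{weight} is a nonzero vector
$w\in\mathbb{R}_{\ge0}^X$. With $w(S)=\sum_{t\in S}w_t$, the
\emph{shares} of a set $S$ and of a family $G$ are
\[
s(S)=w(X)-2w(S),\qquad \sigma(G)=\sum_{S\in G}s(S).
\]
\end{definition}

The coefficient of $w_t$ in $\sigma(G)$ is the number of members of $G$
avoiding $t$ minus the number containing $t$. In particular,
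$\sigma(\pow X)=0$. In terms of complements, Poonen's theorem reads as
follows.

\begin{theorem}[Poonen {\cite[Theorem 1]{Po}}]\label{thm:poonen}
Let $\bigcup F=X\ne\emptyset$. Then $F$ is FC if and only if some weight
satisfies $\sigma(\D)\ge0$ for all extensions $\D$ of $F$.
\end{theorem}

The ``if'' part also holds when $\bigcup F\subsetneq X$, provided that $w$
vanishes outside $\bigcup F$. Indeed, an extension over $\bigcup F$ is
then an extension over $X$ with the same share.

\begin{definition}
For $j\in X$ let
\[
\Delta_j=\{S: S\subseteq K\text{ for some }K\in F^c\text{ with }j\notin K\},
\qquad U_j=\pow(X-j)\setminus\Delta_j .
\]
An \emph{up-set in $U_j$} is a family $V\subseteq U_j$ that is closed
under taking supersets within $X-j$. The family $U_j$ is itself one.
\end{definition}

\section{Proving that a family is FC}\label{sec:fc}

\subsection{Reduction to up-sets}

\begin{theorem}\label{thm:reduction}
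For any finite $X$, any $F\subseteq\pow X$ and any weight $w$, the
following are equivalent.
\begin{enumerate}
\item[(i)] $\sigma(\D)\ge0$ for every extension $\D$ of $F$.
\item[(ii)] $\sigma(V)\le0$ for every $j\in X$ and every up-set $V$ in $U_j$.
\end{enumerate}
\end{theorem}

Condition (ii) is condition (i) for the extensions $\pow X\setminus V$.
Their complements are union-closed families containing every singleton
except possibly $\{j\}$.

The proof reads (ii) as an isoperimetric inequality. Define the
\emph{lower boundary} of a family $G$ by
\[
\partial G=\sum_{S\in G}\ \sum_{t\in S,\ S-t\notin G}w_t .
\]
Let $V$ be an up-set in $U_j$ and $t\ne j$. The coefficient of $w_t$ in
$\partial V$ is the number of members containing $t$ minus the number
avoiding $t$. Hence
\begin{equation}\label{eq:up}
-\sigma(V)=\partial V-w_j|V| .
\end{equation}
The inequality in (ii) extends from up-sets to arbitrary subfamilies.

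\begin{lemma}\label{lem:boundary}
If (ii) holds, then $\partial G\ge w_j|G|$ for all $j$ and all
$G\subseteq U_j$.
\end{lemma}

Theorem~\ref{thm:reduction} follows by adding up suitable instances of
this inequality.

\subsection{Checking the up-sets on six points}

Now let $|X|=6$ and fix $j$. For $I\subseteq X-j$ put
$V_I=\{S\in U_j:S\supseteq I\}$. Its share is read off from $\Delta_j$:
\begin{equation}\label{eq:VI}
\sigma(V_I)=2^{5-|I|}\bigl(w_j-w(I)\bigr)-\sum_{S\in\Delta_j,\ S\supseteq I}s(S).
\end{equation}
Every nonempty up-set arises from some $V_I$ by deleting sets of size at
most three. The next definition bounds what such deletions can gain.

\begin{definition}
Suppose that $s(S)\ge0$ whenever $|S|\le2$. A triple $A\in V_I$ with
$s(A)<0$ has the \emph{debt} $-s(A)$. Its \emph{payers} are its proper
subsets in $V_I$; if some of these are singletons, only the subsets
containing such a singleton count as payers. Each debt is charged to its
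payers in proportion to their shares. If there are no payers, or their
shares are all zero, the debt is left unpaid. The \emph{overdraft}
$o(V_I)$ is the sum of the unpaid debts and of all amounts by which the
total charge on a payer exceeds its share.
\end{definition}

\begin{lemma}\label{lem:fc}
Let $|X|=6$. Let $w$ be a weight that vanishes outside $\bigcup F$ and has
$s(S)\ge0$ for $|S|\le2$. Suppose that
\begin{equation}\label{eq:fc}
\sigma(V_I)+o(V_I)\le0\qquad\text{for all $j$ and all $I\subseteq X-j$ with $w(I)<w_j$.}
\end{equation}
Then $F$ is FC.
\end{lemma}

For most of the weights below the overdrafts vanish, and the only close
inequalities are the six with $I=\emptyset$. These then read
$\sigma(\Delta_j)\ge32w_j$. The following example shows an overdraft at
work. From now on $X=\{0,\dots,5\}$ in the six-point case, and sets are
written as strings of digits.

\begin{example}
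Let $F^c=\{345,125,45,35,0\}$, $w=(10,6,6,9,9,2)$ and $j=1$. Then
$\Delta_1$ consists of $\{0\}$ and the subsets of $345$, and
\eqref{eq:VI} gives $\sigma(V_\emptyset)=192-198=-6$. The triples $023$,
$024$, $234$ have debts $8$, $8$, $6$. Since $\{2\}\in U_1$, their payers
contain $2$, and have total shares $52$, $52$, $54$. None of these payers
is overdrawn, as $\frac8{52}+\frac8{52}+\frac6{54}<1$. The only other debt
is $14$, for $034$, whose payers $03$ and $04$ have share $4$ each. So
$o(V_\emptyset)=6$ and \eqref{eq:fc} holds. The only other set $I$ to
consider is $\{5\}$, for which $\sigma(V_I)=64-80$ and there are no debts.
\end{example}

\section{Proving that a family is not FC}\label{sec:nonfc}

\begin{lemma}\label{lem:nonfc}
Let $\bigcup F=X$ and $|X|=6$. For each $j$ let $\Delta'_j$ be a family
closed under subsets, with
$\Delta_j\subseteq\Delta_j'\subseteq\pow(X-j)$. If a weight $w$ with
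positive entries satisfies
\begin{equation}\label{eq:nonfc}
\sigma(\Delta'_j)<32\,w_j\qquad\text{for all }j\in X,
\end{equation}
then $F$ is not FC.
\end{lemma}

\begin{example}
Let $F^c=\{45,35,25,14,04\}$ and $w=(8,8,8,8,5,5)$. Then
$\sigma(\Delta_j)=254<256$ for $j\le3$, and $\sigma(\Delta_j)=158<160$ for
$j=4,5$. So $F$ is not FC.
\end{example}

\section{FC(6) families}\label{sec:six}

The tables below define the families $F_1,\dots,F_{195}$ and
$N_1,\dots,N_{115}$. We add $F_{196}=\{\{0,1\}\}$ and $F_{197}=\{\{0\}\}$.
These are the collections $\mathcal F_c^6$ and $\mathcal N_c^6$ of
\cite{MVZ}, in the order printed there, except that each $N_i$ is given by
generators.

A row shows the number of a family, the \emph{complements} of its sets,
and, after the bar, a weight $w_0,\dots,w_5$. Singletons are run together
after a semicolon, and \texttt{*} stands for all six singletons. Triples
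are abbreviated as follows:
\[
\mathtt E=345,\quad \mathtt P=345\ 245,\quad \mathtt Q=345\ 125,\quad
\mathtt R=345\ 012,\quad \mathtt T=345\ 245\ 013 .
\]
Thus \texttt{E 25 14;20} has the complements $345$, $25$, $14$, $2$, $0$,
and denotes the family $\{012,0134,0235,01345,12345\}$.

\subsection*{The families $F_i$}
\begin{multicols}{2}\scriptsize
\begin{verbatim}
1 45 35 25 15;40 | 12,11,11,11,11,4
2 45 35 25 34;210 | 118,118,110,101,101,93
3 45 35 25 15 05 | 1,1,1,1,1,0
4 45 35 25 15 04 | 5,5,5,5,4,2
5 45 35 25 34 14;0 | 12,11,11,10,8,8
6 45 35 25 14 13;0 | 23,20,22,20,20,16
7 45 35 25 34 12;0 | 21,20,16,18,18,17
8 45 35 25 14 04;3 | 100,100,101,101,61,74
9 45 35 25 14 03;1 | 302,304,300,243,283,219
10 45 35 25 14 01;0 | 103,98,100,100,95,61
11 45 35 24 13 02;1 | 105,106,85,99,98,99
12 45 35 25 14 01;3 | 402,329,400,400,371,297
13 45 35 34 12 02;1 | 20,20,16,19,19,19
14 45 35 24 23 01;1 | 16,14,15,15,15,15
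15 45 35 24 13 12;0 | 1,1,1,1,1,1
16 45 35 25 34 01;10 | 11,11,11,10,10,8
17 45 35 25 34 01;21 | 108,95,107,100,100,93
18 45 35 25 15 34 24 | 127,108,99,99,92,69
19 45 35 25 34 24 01 | 1,1,1,1,1,1
20 45 35 25 15 34 12 | 5,4,4,4,4,3
21 45 35 25 34 14 03 | 5,5,5,4,4,4
22 45 35 25 34 24 23;1 | 7,6,5,5,5,5
23 45 35 25 34 24 13;1 | 130,112,103,95,95,95
24 E 25 14;20 | 107,101,101,79,51,61
25 E 25 14;30 | 21,20,20,15,12,12
26 E 25 15;40 | 109,100,100,80,69,35
27 E 25 24;10 | 100,100,90,76,59,59
28 E 25 12;430 | 8038,7614,6231,6355,6355,5811
29 E 25 01;4310 | 50,50,49,40,40,31
30 E 12 02;54310 | 100,100,95,82,82,82
31 E 45 25;43210 | 304,304,283,255,231,211
32 E 25 15 05 | 3,3,3,2,2,0
33 E 25 15 04 | 10,10,10,8,5,4
34 E 25 14 03 | 3,3,3,2,2,2
35 E 25 14 02 | 100,98,85,79,53,62
36 E 45 25 15;0 | 10,10,10,9,7,2
37 E 25 24 13;1 | 116,100,93,73,73,73
38 E 25 15 02;4 | 20,20,17,16,14,9
39 E 25 15 02;0 | 103,98,96,64,64,32
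40 E 25 15 12;0 | 11,10,10,7,7,4
41 E 25 24 01;3 | 943,943,1000,910,850,850
42 E 25 24 01;1 | 101,91,94,82,65,65
43 E 25 24 23;1 | 60,56,45,39,39,39
44 E 45 23 13;0 | 34,32,32,17,21,21
45 E 45 25 14;0 | 21,20,20,17,10,10
46 E 45 25 13;0 | 106,101,100,73,79,51
47 E 25 15 24;3 | 117,100,94,79,73,55
48 E 25 24 12;0 | 20,20,15,16,13,13
49 E 45 25 12;30 | 801,761,619,689,631,481
50 E 25 12 01;43 | 11,9,10,9,9,8
51 E 25 12 02;43 | 9,9,6,8,8,7
52 E 25 12 02;41 | 100,100,79,82,71,64
53 E 25 12 01;40 | 105,101,101,86,74,67
54 E 45 25 12;410 | 103,99,93,87,67,61
55 E 45 23 12;510 | 103,99,93,82,80,68
56 E 45 25 01;310 | 101,101,98,88,80,50
57 E 45 35 25;4310 | 102,102,94,85,85,58
58 E 45 35 25;4210 | 102,102,94,85,85,58
59 E 45 25 01;4210 | 200,200,194,174,134,121
60 E 45 23 01;5210 | 100,100,99,82,80,68
61 E 45 25 15 24 | 116,100,93,89,62,43
62 E 45 25 15 23 | 58,50,47,42,40,21
63 E 25 15 24 14 | 6,5,5,4,3,3
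64 E 25 24 23 12 | 10,9,6,7,7,7
65 E 25 15 24 12 | 118,100,93,84,66,59
66 E 45 25 15 02 | 20,20,17,18,14,7
67 E 45 23 13 02 | 100,99,84,66,68,68
68 E 25 24 12 02 | 6,6,4,5,4,4
69 E 25 15 12 02 | 39,37,32,26,26,17
70 E 45 25 23 13;1 | 923,800,737,600,631,475
71 E 45 35 25 12;0 | 100,95,77,86,86,49
72 E 45 25 15 12;3 | 124,100,100,95,86,56
73 E 45 25 12 02;1 | 50,50,39,45,36,26
74 E 45 23 12 02;5 | 100,100,66,87,87,76
75 E 45 23 12 02;1 | 100,100,79,84,71,71
76 E 45 25 12 02;4 | 100,100,66,93,75,67
77 E 45 25 12 02;3 | 100,100,66,93,85,67
78 E 45 25 12 01;4 | 101,86,95,91,73,66
79 E 45 25 12 01;3 | 101,86,95,91,80,66
80 E 45 25 12 01;0 | 105,101,99,94,73,54
81 E 45 23 12 01;5 | 102,87,96,88,87,75
82 E 45 23 12 01;0 | 21,20,20,17,14,14
83 E 45 25 24 12;31 | 58,50,43,45,37,37
84 E 45 25 23 12;41 | 580,500,430,410,406,370
85 E 45 12 02 01;53 | 9,9,9,8,7,6
86 E 45 35 25 01;10 | 100,100,97,88,88,39
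87 E 45 35 24 01;10 | 100,100,99,89,70,69
88 E 45 35 24 01;321 | 98,87,98,90,84,83
89 E 45 35 12 02;410 | 100,100,95,91,91,71
90 E 45 35 25 01;4321 | 98,87,98,91,91,77
91 E 45 35 25 14 13 | 117,94,100,82,82,62
92 E 45 35 25 24 13 | 117,101,94,71,83,74
93 E 45 35 25 15 12 | 25,20,20,19,19,9
94 E 45 35 24 13 12 | 1073,860,860,762,762,755
95 E 45 35 25 24 01 | 95,95,100,100,94,74
96 E 45 35 25 12 02 | 12,12,8,11,11,6
97 E 45 35 25 12 01 | 11,9,10,10,10,6
98 E 45 35 12 02 01 | 24,24,24,21,21,14
99 E 45 35 25 24 12;1 | 233,202,172,180,165,122
100 E 45 35 25 14 12;3 | 125,100,100,96,89,80
101 E 45 35 25 34 01;1 | 98,87,97,90,90,70
102 E 45 35 25 34 24 12 | 705,600,435,557,506,506
103 P;10 | 4,4,3,3,1,1
104 Q;4320 | 12,9,8,10,10,6
105 R;* | 1,1,1,1,1,1
106 Q 05 | 4,3,3,3,3,0
107 P 15 | 26,23,20,20,9,0
108 P 23;1 | 24,22,17,17,10,10
109 P 13;0 | 22,22,20,16,9,9
110 P 01;1 | 113,105,93,93,31,31
111 Q 04;2 | 120,103,92,98,72,54
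112 Q 24;3 | 360,259,206,270,250,161
113 Q 24;0 | 12,10,8,10,8,5
114 P 13;21 | 100,90,77,73,40,40
115 Q 45;30 | 360,229,229,324,299,101
116 Q 45;20 | 120,94,83,106,87,36
117 Q 04;30 | 60,42,42,50,48,25
118 P 13;541 | 100,90,77,73,40,40
119 P 13;542 | 100,88,79,62,55,55
120 P 01;532 | 12,12,12,12,9,7
121 Q 34;420 | 10,8,7,8,7,5
122 Q 34;210 | 6,5,5,4,4,4
123 R 25;431 | 92,80,73,104,104,97
124 P 23 13 | 20,18,15,12,9,9
125 P 13 03 | 12,12,11,8,5,5
126 P 13 02 | 5,5,4,4,3,3
127 P 23 01 | 3,3,3,3,2,2
128 Q 45 02 | 120,100,73,112,96,44
129 Q 45 23 | 120,85,68,93,91,42
130 R 25 14 | 6,5,5,6,5,5
131 P 35 13;2 | 100,88,79,62,62,44
132 P 35 12;4 | 100,88,62,78,60,43
133 P 35 12;3 | 100,88,62,78,60,43
134 P 35 12;1 | 100,90,73,77,60,33
135 P 35 13;1 | 100,90,77,73,50,32
136 P 35 01;2 | 6,6,6,6,5,3
137 Q 34 02;1 | 8,7,6,6,6,6
138 Q 34 02;0 | 120,105,88,90,90,75
139 Q 45 04;3 | 60,42,42,53,44,25
140 Q 45 03;4 | 60,42,42,48,50,25
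141 Q 34 04;3 | 120,86,86,101,87,56
142 Q 34 04;0 | 360,259,259,304,258,170
143 Q 45 35;0 | 10,6,6,9,9,2
144 Q 45 25;0 | 10,9,7,9,7,2
145 R 25 15;0 | 22,20,20,15,15,10
146 R 25 15;4 | 12,10,10,11,10,8
147 P 35 01;43 | 30,30,30,30,21,19
148 R 45 23;10 | 104,104,99,99,84,84
149 R 45 25;31 | 270,235,214,312,295,241
150 R 45 25;10 | 106,106,98,103,82,61
151 Q 45 25;4321 | 60,47,43,47,43,31
152 R 45 35;4210 | 14,14,14,15,15,12
153 R 45 12;54320 | 147,136,117,152,144,144
154 P 35 25 01 | 12,12,12,12,11,5
155 P 35 34 13 | 100,88,78,62,51,51
156 P 35 25 13 | 100,88,78,62,69,35
157 P 35 24 01 | 3,3,3,3,2,2
158 Q 45 24 12 | 120,87,69,98,72,60
159 Q 45 34 24 | 120,87,69,98,72,60
160 Q 45 04 12 | 24,18,18,22,15,15
161 Q 45 03 12 | 24,18,18,19,21,15
162 Q 34 04 12 | 120,92,92,103,74,97
163 Q 45 25 24 | 16,13,9,13,9,6
164 Q 45 35 04 | 60,39,39,55,49,19
165 Q 45 34 04 | 120,87,87,110,76,57
166 R 45 25 23 | 75,75,50,101,105,88
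167 R 45 25 15 | 12,10,10,12,10,7
168 R 45 23 13 | 12,10,10,11,10,10
169 Q 45 35 25;1 | 120,95,85,97,97,26
170 Q 45 34 12;0 | 64,43,43,58,48,48
171 R 45 25 01;3 | 81,81,94,107,101,83
172 R 45 35 24;1 | 176,153,140,208,195,177
173 R 45 25 12;3 | 98,79,59,105,100,81
174 Q 45 25 34;31 | 200,157,143,157,143,92
175 R 45 25 01;41 | 102,90,102,104,85,79
176 R 45 23 01;51 | 9,8,9,9,9,8
177 Q 45 35 25 15 | 4,3,3,3,3,0
178 R 45 35 24 12 | 98,78,58,107,99,91
179 R 45 35 25 01 | 82,82,94,105,105,70
180 R 45 35 24 01 | 80,80,95,106,100,90
181 Q 45 35 34 12;21 | 30,21,21,24,24,19
182 R 45 35 12 02;43 | 18,18,12,19,19,18
183 R 45 35 12 02;41 | 5,5,4,5,5,4
184 Q 024 | 3,3,2,3,2,2
185 P 123 | 10,8,6,6,5,5
186 P 015 | 2,2,2,2,1,0
187 P 135 | 8,7,7,5,5,0
188 P 235 | 3,3,2,2,2,0
189 P 145 | 1,1,1,1,0,0
190 T;1 | 50,47,48,38,24,24
191 T;52 | 15,15,20,10,16,14
192 T 13 | 20,18,18,12,9,9
193 T 35;4 | 21,21,28,14,22,20
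194 T 01;5 | 10,10,11,10,7,6
195 T 01;2 | 3,3,3,3,2,2
\end{verbatim}
\end{multicols}

\subsection*{The families $N_i$}
\begin{multicols}{2}\scriptsize
\begin{verbatim}
1 45 35 25 15;0 | 55,50,50,50,50,14
2 45 35 25 34;10 | 118,118,110,102,102,79
3 45 35 25 14;* | 108,101,100,100,93,85
4 45 35 25 01;* | 10,10,10,10,10,9
5 45 35 24 23;* | 15,15,13,13,13,13
6 45 35 24 13;* | 15,14,14,13,13,13
7 45 35 24 01;* | 11,11,11,11,10,10
8 45 35 12 02;* | 12,12,11,12,12,11
9 45 35 25 14 04 | 8,8,8,8,5,5
10 45 35 25 14 01 | 100,83,100,100,92,62
11 45 35 25 34 01;1 | 108,96,107,100,100,79
12 45 35 25 14 03;2 | 100,100,100,81,81,86
13 45 35 24 23 01 | 7,7,8,8,8,8
14 45 35 24 13 02 | 16,16,13,13,15,15
15 45 35 25 34 24 13 | 131,112,104,80,95,95
16 45 35 25 34 14 12 | 8088,6403,6403,6360,5844,5844
17 45 35 25 14 13 12 | 202,147,159,159,159,147
18 E 25 14;0 | 106,100,100,78,51,51
19 E 25 15;210 | 213,200,200,131,131,82
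20 E 45 25;3210 | 101,101,94,85,77,57
21 E 25 12;410 | 100,97,90,77,64,58
22 E 25 01;4210 | 100,100,97,78,65,59
23 E 45 23;* | 101,101,95,78,77,77
24 E 25 15 02;1 | 100,97,85,66,66,43
25 E 45 35 25;410 | 102,102,94,85,85,47
26 E 45 35 25;210 | 102,102,94,85,85,47
27 E 45 25 12;10 | 103,99,92,86,67,48
28 E 45 25 01;410 | 100,100,97,87,67,50
29 E 45 25 01;210 | 100,100,97,87,67,50
30 E 45 23 12;10 | 100,97,91,78,63,63
31 E 45 23 01;510 | 100,100,98,70,79,67
32 E 45 23 01;210 | 50,50,49,40,32,32
33 E 25 15 24;1 | 114,99,92,77,59,53
34 E 25 12 01;4 | 100,85,93,81,70,64
35 E 45 35 24;310 | 303,303,283,255,196,231
36 E 45 35 24;210 | 101,101,95,85,78,65
37 E 45 25 01;4321 | 195,173,194,178,164,152
38 E 45 23 01;5421 | 98,87,97,83,82,82
39 E 45 12 02;5310 | 100,100,96,89,81,69
40 E 25 24 12;31 | 116,100,86,81,73,73
41 E 45 23 12 02 | 100,100,67,84,72,72
42 E 45 25 24 01 | 90,90,94,91,67,67
43 E 45 25 23 13 | 116,101,93,64,79,60
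44 E 45 25 23 01 | 92,92,97,90,88,70
45 E 45 25 12 01 | 100,86,93,89,71,52
46 E 45 23 12 01 | 100,85,94,84,69,69
47 E 45 35 25 01;431 | 588,523,578,534,534,384
48 E 45 35 25 01;421 | 588,523,578,534,534,384
49 E 45 35 24 12;0 | 1807,1710,1403,1560,1436,1232
50 E 45 35 24 01;31 | 98,87,97,89,71,82
51 E 45 35 24 01;21 | 98,87,97,89,82,70
52 E 45 35 12 02;10 | 100,100,95,88,88,57
53 E 45 25 24 13 | 347,299,279,210,218,218
54 E 45 25 24 12;1 | 58,50,43,44,30,30
55 E 45 25 23 12;1 | 58,50,43,41,40,30
56 E 45 25 14 23 | 691,592,560,490,368,435
57 E 45 35 12 02;431 | 201,201,164,188,188,176
58 E 45 25 14 12;3 | 249,200,200,192,160,160
59 E 45 25 13 12;4 | 124,100,100,88,87,79
60 E 45 23 13 12;54 | 124,100,100,80,87,87
61 E 45 35 34 12;* | 106,100,100,91,91,91
62 E 45 35 34 12 02 | 10,10,7,10,10,10
63 E 45 35 25 34 01;2 | 9,9,11,10,10,10
64 E 45 35 25 24 12;3 | 116,99,72,91,83,76
65 E 45 35 25 14 12 | 124,101,99,95,88,66
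66 E 45 35 24 23 12 | 116,99,72,82,82,83
67 E 45 35 25 34 14;21 | 12,10,10,9,8,8
68 E 45 35 25 34 12;1 | 12,10,9,9,9,8
69 E 45 35 25 15 34;21 | 12,10,10,9,9,8
70 Q;420 | 120,95,84,95,84,48
71 Q 04;3 | 240,171,171,202,175,102
72 Q 34;430 | 120,79,79,100,100,51
73 R 45;53210 | 100,100,100,103,95,82
74 P 01;32 | 101,101,100,100,61,61
75 Q 45 03 | 120,80,80,97,102,38
76 Q 34 02 | 120,101,74,90,90,74
77 P 13;52 | 600,530,471,378,321,258
78 P 13;51 | 1000,900,767,731,423,313
79 P 01;543 | 101,101,100,100,64,64
80 Q 45 34;0 | 120,79,79,107,88,51
81 Q 45 24 | 1200,862,688,979,727,435
82 Q 45 12;40 | 120,80,80,108,89,70
83 Q 45 04;0 | 240,160,160,221,177,78
84 Q 34 12;40 | 120,81,81,99,87,89
85 Q 45 25;431 | 2400,1886,1713,1886,1713,980
86 R 45 23;51 | 91,79,72,96,97,86
87 P 35 12 | 600,530,378,471,360,206
88 P 35 01;4 | 101,101,100,100,71,53
89 P 35 01;3 | 101,101,100,100,71,53
90 P 35 13;4 | 600,530,471,378,310,268
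91 Q 34 24 12 | 240,179,140,179,140,164
92 R 45 35 25;1 | 2641,2316,2087,3001,3001,2001
93 R 45 25 24 | 84,84,57,120,97,97
94 R 45 25 01;4 | 76,76,88,94,77,72
95 R 45 25 01;1 | 98,87,96,98,78,59
96 R 45 23 01;5 | 78,78,92,96,96,85
97 R 45 35 12;420 | 103,95,82,106,106,88
98 R 45 35 12;210 | 39,37,37,37,37,25
99 R 45 25 12;41 | 250,207,189,250,207,189
100 Q 45 35 34;21 | 1200,839,839,960,960,702
101 Q 45 35 12;4321 | 1200,839,839,960,960,702
102 Q 45 34 12;321 | 120,84,84,94,87,76
103 R 45 35 25 12 | 1703,1383,1029,1801,1801,1201
104 R 45 35 12 02;4 | 37,37,25,38,38,32
105 R 45 35 34 12;0 | 38,29,29,43,43,43
106 R 45 35 25 34 | 7,7,5,12,12,11
107 R 45 35 34 12;21 | 40,31,31,44,44,44
108 Q 45 35 25 34 12 | 120,92,71,96,96,77
109 P 35 25 34 24;1 | 200,181,152,152,135,135
110 P 35 25 34 24 23 | 10,10,7,7,7,7
111 T;2 | 30,30,38,21,25,25
112 T;54 | 60,60,77,41,54,54
113 T 01 | 100,100,102,97,52,52
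114 T 35 | 60,60,77,41,59,46
115 T 25 | 120,120,156,81,131,96
\end{verbatim}
\end{multicols}

The classification of \cite{MVZ} consists of the next two theorems.

\begin{theorem}\label{thm:status}
Every $F_i$ is FC, and no $N_i$ is FC.
\end{theorem}

\begin{proof}
For $i\le195$, substitute the weight printed beside $F_i$ into
Lemma~\ref{lem:fc}, as in Example~1 (which treats $F_{143}$). For
$F_{196}$ and $F_{197}$, apply Theorems~\ref{thm:poonen}
and~\ref{thm:reduction} with unit weights on the union of the family. Each
$U_j$ is then empty or consists of one set of share $0$.

For $N_i$, substitute the printed weight into Lemma~\ref{lem:nonfc} with
$\Delta_j'=\Delta_j$, as in Example~2 (which treats $N_9$). There are two
exceptions: for $N_{75}$ and $N_{83}$ take
$\Delta'_j=\Delta_j\cup\pow\{0,3,4\}$ when $j=1,2$.
\end{proof}

\begin{theorem}\label{thm:cover}
Let $F\subseteq\pow\{0,\dots,5\}$. After a permutation of the points,
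either $\langle F\rangle\supseteq F_i$ for some $i$, or
$\langle F\rangle\subseteq\langle N_i\rangle\cup\{\emptyset\}$ for some $i$.
\end{theorem}

By Theorem~\ref{thm:status}, the family $F$ is FC in the first case and is
not FC in the second.

\section{Conclusions and further work}\label{sec:concl}

Once Theorem~\ref{thm:reduction} is known, the six-point classification
needs no enumeration of extensions. What remains is one weight per family
and a case analysis of small graphs. The theorem may also help on larger
ground sets. By \eqref{eq:up} and Lemma~\ref{lem:boundary}, testing a
weight on $n$ points amounts to minimizing $\partial G-w_j|G|$ for each
$j$, and these are $n$ minimum-cut problems in a cube of dimension $n-1$.

\appendix
\section{Proofs of lemmas and theorems}

\subsection{Proof of Lemma \ref{lem:boundary}}

Put $c(G)=\partial G-w_j|G|$. Since $\partial$ is the cut function of a
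directed graph with nonnegative capacities,
\[
c(G\cap H)+c(G\cup H)\le c(G)+c(H).
\]
Among the subfamilies of $U_j$ that minimize $c$, choose a largest one,
$G$. By \eqref{eq:up} and (ii), it suffices to show that $G$ is an up-set.

Fix $t\ne j$ and represent $G$ by the pair $(G_0,G_1)$, where
$G_0=\{S\in G:t\notin S\}$ and $G_1=\{S-t:t\in S\in G\}$. Then
\[
c(G)=c(G_0)+c(G_1)+w_t|G_1\setminus G_0| .
\]
The families $G^-=(G_0\cap G_1,\,G_1)$ and $G^+=(G_0,\,G_0\cup G_1)$ lie
in $U_j$, and for both the last term of this formula is the same as for
$G$. Hence $c(G^-)+c(G^+)\le2c(G)$, so both are minimizers. As
$G^+\supseteq G$, we get $G^+=G$, that is, $G_0\subseteq G_1$. This holds
for every $t\neq j$, so $G$ is an up-set.\qed

\subsection{Proof of Theorem \ref{thm:reduction}}

Let $V$ be an up-set in $U_j$. The family $\pow X\setminus V$ consists of
all sets containing $j$, together with a subset-closed family that
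contains $\Delta_j$. It is therefore an extension, and its share is
$-\sigma(V)$. So (i) implies (ii).

Assume (ii) and let $\D$ be an extension. If $S$ is contained in a member
of $\D$, let $\cl S$ be the smallest such member. For $D\in\D$ let
$\Phi(D)=\{S:\cl S=D\}$. Put
\[
\nu(S)=1/|\Phi(\cl S)| .
\]
For members $D\subseteq D'$, the map $S\mapsto S\cup(D'\setminus D)$ is an
injection from $\Phi(D)$ to $\Phi(D')$. Hence $\nu(S-t)\ge\nu(S)$.

\paragraph{Applying the lemma}
Let $G_j$ be the family of sets $S$ for which $\cl S$ exists and
$j\in\cl S\setminus S$. Then $G_j\subseteq U_j$. Indeed, if
$S\subseteq K\in F^c$ and $j\notin K$, then $K\cap\cl S$ is a member of
$\D$ that contains $S$ and avoids $j$.

Let $\varphi$ equal $\nu$ on $G_j$ and $0$ elsewhere. Apply
Lemma~\ref{lem:boundary} to the families $\{S:\varphi(S)>\tau\}$ and
integrate over $\tau>0$. This gives
\[
w_j\sum_{S\in G_j}\nu(S)\le\sum_{S\in G_j}\sum_{t\in S}w_t\max\bigl(\varphi(S)-\varphi(S-t),0\bigr).
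\]
The maximum is $0$ if $j\in\cl(S-t)$, and is $\nu(S)$ otherwise. In the
latter case $C=\cl(S-t)$ avoids $t$, the set $D=\cl S$ equals $\cl(C+t)$,
and $j\in(D\setminus C)-t$.

To sum over $j$, fix a pair $t\in D\in\D$ and introduce the following
notation. Let $\mathcal C(t,D)$ be the family of all $C\in\D$ with
$t\notin C$ and $\cl(C+t)=D$. For such $C$ put
\[
q_C=|\Phi(C)|/|\Phi(D)|,\qquad m_C=|D\setminus C|-1 .
\]
Let $p(t,D)$ be the proportion of the sets in $\Phi(D)$ that avoid $t$.
The sum of our inequalities over all $j$ is then
\begin{equation}\label{eq:sum}
0\le\sum_t w_t\sum_{D\ni t}\Bigl(\sum_{C\in\mathcal C(t,D)}m_Cq_C-p(t,D)\Bigr).
\end{equation}

\paragraph{A bound for one pair}
We claim that
\begin{equation}\label{eq:local}
2\Bigl(\sum_{C\in\mathcal C(t,D)}m_Cq_C-p(t,D)\Bigr)\le|\mathcal C(t,D)|-1 .
\end{equation}
If $\mathcal C(t,D)$ is empty, then adding or deleting $t$ never leads out
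of $\Phi(D)$. So $p(t,D)=\frac12$, and both sides equal $-1$.

Otherwise let $C\in\mathcal C(t,D)$. The sets $(A\cup B)+t$, with
$A\in\Phi(C)$ and $B\subseteq(D\setminus C)-t$, are distinct members of
$\Phi(D)$. So $q_C\le2^{-m_C}$, and therefore $2m_Cq_C\le1$.

Now take one inclusion-maximal $C\in\mathcal C(t,D)$. If $B\ne\emptyset$,
then $\cl(A\cup B)$ properly contains $C$ and lies in $D$. By maximality
it contains $t$, so it equals $D$. Thus $A\cup B$ is a member of $\Phi(D)$
avoiding $t$, and
\[
p(t,D)\ge(2^{m_C}-1)q_C\ge m_Cq_C .
\]
The term of this $C$ is therefore absorbed by $p(t,D)$, and every other
$C$ contributes at most $1$. This proves \eqref{eq:local}.

\paragraph{Conclusion}
For fixed $t$, the families $\mathcal C(t,D)$ are pairwise disjoint and
consist of members of $\D$ that avoid $t$. So \eqref{eq:sum} and
\eqref{eq:local} give
\[
0\le\sum_t w_t\bigl(|\{C\in\D:t\notin C\}|-|\{D\in\D:t\in D\}|\bigr)=\sigma(\D),
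\]
which is (i).\qed

\subsection{Proof of Lemma \ref{lem:fc}}

By Theorems~\ref{thm:poonen} and~\ref{thm:reduction}, it suffices to show
that $\sigma(V)\le0$ for each nonempty up-set $V$ in $U_j$. Let
$I=\bigcap V$. Then $\partial V\ge w(I)|V|$, so \eqref{eq:up} settles the
case $w(I)\ge w_j$.

Let $w(I)<w_j$. The family $V$ contains $X-j$, and it contains $X-j-u$ for
each $u\notin I$. Hence $H=V_I\setminus V$ consists of sets of size at
most three. Since $V$ is an up-set, the payers of a triple in $H$ also lie
in $H$. The debts in $H$ therefore total at most $o(V_I)$ plus the shares
of the sets of size at most two in $H$. So $\sigma(H)\ge-o(V_I)$, and
\eqref{eq:fc} gives $\sigma(V)=\sigma(V_I)-\sigma(H)\le0$.\qed

\subsection{Proof of Lemma \ref{lem:nonfc}}

Suppose that $F$ is FC, and let $v$ be a weight given by
Theorem~\ref{thm:poonen}. Scale it so that $v\le w$ and $v_j=w_j$ for some
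$j$. Write $\sigma_v$ for shares with respect to $v$. The up-set
$\pow(X-j)\setminus\Delta_j'$ has share $32v_j-\sigma_v(\Delta'_j)$, which
is at most $0$ by Theorem~\ref{thm:reduction}. Since $\Delta'_j$ is closed
under subsets, its share is a linear form in the weights with nonnegative
coefficients. Hence
$32w_j=32v_j\le\sigma_v(\Delta'_j)\le\sigma(\Delta'_j)$, contrary to
\eqref{eq:nonfc}.\qed

\subsection{Proof of Theorem \ref{thm:cover}}

Assume that $\langle F\rangle$ contains no copy of any $F_i$. Let $\K$ be
the family of complements of its nonempty members. It is closed under
intersections, and by $F_{196}$ and $F_{197}$ its members have at most
three points. Call its pairs \emph{edges}, and call a point $u$
\emph{marked} if $\{u\}\in\K$. A point is automatically marked when two
members meet exactly in it. An edge is \emph{inner} if it lies in a triple
of $\K$, and \emph{outer} otherwise.

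All cases are listed up to symmetry. The symbol \x{a,b}{c,d} means:
\emph{as copies of $F_a$ and $F_b$ are excluded, $\K$ lies in a copy of
$\langle N_c\rangle^c$ or $\langle N_d\rangle^c$}. An empty right side
means that the case cannot occur. Each symbol is checked by comparing the
marks and edges that are still free with the rows named. For instance,
take the triple $345$ with outer edges $25$ and $14$. If $0$ is unmarked,
$\K$ lies in row $N_{67}$. If $0$ is marked, then $F_{24}$ and $F_{25}$
forbid marks on $1,2,3$, while $F_{45}$ and $F_{46}$ forbid inner edges,
leaving $N_{18}$. We write this as \x{24,25,45,46}{18,67}.

\subsubsection*{Case 0: no triple}

\emph{At most four edges.} There are nine graphs with four edges on six
points. The star gives \x{1}{1,69}, and the triangle with a pendant edge
gives \x{2}{2,69}. The other seven appear fully marked in
$N_3,\dots,N_8,N_{61}$, and these rows also contain all smaller graphs.

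\emph{Five edges.} The one graph on four points gives \x{2}{109}. The five
graphs covering five points give \x{1}{69}, \x{5}{67}, \x{6}{17},
\x{7}{68}, \x{15}{16}; in each of them the sixth point is unmarked. The
six trees give \x{3}{}, \x{4}{}, \x{8}{9}, \x{9}{12}, \x{10,12}{10},
\x{11}{14}. The three other graphs covering six points give \x{13}{62},
\x{14}{13}, \x{16,17}{11,63}.

\emph{Six edges.} The graph $K_4$ gives \x{22}{110}. If the edges cover
five points, the sixth is unmarked by the previous paragraph. The five
such graphs give \x{18}{}, \x{20}{}, \x{23}{15}, \x{}{16}, \x{}{17}.

Six edges cannot cover six points. The two disconnected graphs give
\x{13,19}{}. A connected graph has one cycle, and it is $F_{21}$ unless
some point of the cycle has degree two. Deleting a cycle edge at such a
point leaves a tree with a marked leaf. The only such tree still allowed
is $N_{12}$, and in that case deleting the other edge instead leaves a
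different tree.

\emph{Seven or more edges.} Take seven. If they cover six points, delete
an edge of a cycle and use the last paragraph. On five points, a vertex of
degree four yields $F_{18}$, and the only graph without such a vertex
contains $F_{23}$.

\subsubsection*{Case 1: one triple, $345$}

An outer edge is \emph{far} if it lies in $012$, and \emph{crossing}
otherwise. Each item below fixes the outer edges. The subcases within an
item specify the inner edges.

\medskip\noindent\emph{At most two outer edges.}
\begin{itemize}
\item None, or $12$: \x{}{61}.
\item $25$: if $0$ or $1$ is unmarked, \x{}{67}. Otherwise: none or $34$
\x{}{23}; $45$ \x{31}{20,35,36}; $45\ 34$ \x{31}{35,36}; $45\ 35$
\x{57,58}{25,26}; all \x{57}{}.
\item $25\ 14$: \x{24,25,45,46}{18,67}.
\item $25\ 15$: \x{26,36,44}{19,69}.
\item $25\ 24$: \x{27}{109}.
\item $25\ 12$: if $0$ is unmarked, \x{}{68}. Otherwise: none \x{28}{21};
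$45$ \x{49,54}{27,49}; $34$ \x{28,55}{30,49}; $45\ 34$ \x{49,54}{49};
$45\ 35$ or all \x{71}{}.
\item $25\ 01$: if neither $0$ nor $1$ is marked, \x{}{63}.

If exactly one is: at most one inner edge \x{}{37,38}; $45\ 35$
\x{90}{47,48}; $45\ 34$ \x{88}{50,51}; all \x{101}{}.

If both are: none \x{29}{22}; $45$ \x{56,59}{28,29}; $34$
\x{29,60}{31,32}; more \x{86,87}{}.
\item $12\ 02$: if neither $0$ nor $1$ is marked, \x{}{62}. If exactly one
is, \x{13}{57}. If both are: at most one inner edge \x{30}{39,107}; two
\x{89}{52}; all \x{13}{}.
\end{itemize}

\noindent\emph{Three outer edges.} There are $6$, $6$, $2$, $1$
configurations with $0$, $1$, $2$, $3$ far edges, respectively. Four of
them are $F_{32},\dots,F_{35}$. The other eleven follow.
\begin{itemize}
\item $25\ 24\ 23$: \x{43}{110}.
\item $25\ 24\ 13$: \x{24,37,91,92}{53,56}.
\item $25\ 15\ 24$: \x{24,47,61,62,70}{33,43}.
\item $25\ 14\ 12$: \x{24,94,100}{58,59,65}.
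\item $25\ 15\ 12$: \x{40,72,93}{60,108}.
\item $25\ 15\ 02$: \x{38,39,66,67}{24}.
\item $25\ 24\ 01$: \x{41,42,95}{42,44}.
\item $25\ 24\ 12$: here $0$ is unmarked by $F_{48}$. Then: none \x{}{40};
$45$ \x{83}{54,64}; $35$ \x{84}{55,64}; $45\ 35$ \x{99}{64}; $35\ 34$
\x{84}{66}; all \x{102}{}.
\item $25\ 12\ 01$: none \x{50,53}{34,106}; $45$ \x{78,79,80}{45}; $34$
\x{81,82}{46}; more \x{78,97}{}.
\item $25\ 12\ 02$: none \x{51,52}{92,106}; $45$ \x{73,76,77}{103}; $34$
\x{74,75}{41}; more \x{76,96}{}.
\item $12\ 02\ 01$: \x{30,85,98}{105,107}.
\end{itemize}

\noindent\emph{Four or more outer edges.} Consider any four. If they miss
a point of $012$, they are four crossing edges \x{47,63}{}, or three
crossing edges and a far one \x{37,64,65}{}. If every point of $012$ is on
a crossing edge, we have \x{32,33,34}{}. In the remaining cases, one far
edge gives \x{35,41}{} and two far edges give \x{35,39,42,68,69}{}. So any
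four outer edges include all three far edges. The outer edges are
therefore exactly $25\ 12\ 02\ 01$, and \x{52,73,75}{106}.

\subsubsection*{Case 2: two triples}

\paragraph{The triples $345$, $245$}
The edge $45$ is present and is not mentioned below. By $F_{107}$, each
outer edge is of the type $23$, $13$ or $01$. Two outer edges give
\x{110,114,124,125,126,127}{}. This leaves four possibilities.
\begin{itemize}
\item No outer edge: \x{103}{109}.
\item $23$: \x{108}{110}.
\item $13$: here $0$ is unmarked by $F_{109}$. Then: none
\x{114,118,119}{77,78,90}; $35$ \x{131,135}{90}; $25$ \x{132,133,134}{87};
more \x{132,155,156}{}.
\item $01$: here $0,1$ are unmarked by $F_{110}$. Then: none
\x{120}{74,79}; $35$ \x{136,147}{88,89}; more \x{147,154,157}{}.
\end{itemize}

\paragraph{The triples $345$, $125$}
By $F_{106}$, each outer edge is of the type $04$ or $24$. Two outer edges
give \x{111,112,117}{}. Call the edges through $5$ \emph{spokes}.
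\begin{itemize}
\item $24$: \x{112,113,129,158,159,163}{81,91}.
\item $04$: by $F_{111}$ and $F_{128}$, the points $1,2$ are unmarked and
the edges $15$, $25$ are absent. If $12$ is an edge,
\x{137,138,160,161,162}{76}. Otherwise: none \x{117}{71,83}; $45$
\x{139}{83}; $35$ \x{115,140}{75}; $34$ \x{141,142}{115}; more
\x{140,164,165}{}.
\item No outer edge, $0$ marked: no spoke \x{104,121,122}{70,72,84}; one
spoke \x{115,116,170}{80,82}; more \x{143,144}{}.
\item No outer edge, $0$ unmarked: all spokes within one triple
\x{181}{100,101,102,108}; the spokes $45\ 25$ \x{151,174}{85,108}; three
spokes \x{169}{108}; four \x{177}{}.
\end{itemize}

\paragraph{The triples $345$, $012$}
By $F_{130}$ and $F_{32}$, the outer edges form a star with at most two
edges. If there are two, \x{145,146,166,167,168}{93}. Otherwise, call the
edges and marks inside a triple its \emph{side}. We describe both sides by
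generators, using the labels of $345$.

Let $25$ be the only outer edge, so that $2$ plays the role of $5$ in its
side. If one side has nothing but this marked point, \x{}{106}. If not,
each side contains $(;4)$, $(45)$ or $(34)$. Then neither side contains
$(;43)$, by $F_{123},F_{150},F_{148}$, or $(45;3)$, by
$F_{149},F_{173},F_{171}$, or $(45\ 34)$, by $F_{172},F_{178},F_{180}$. So
each side is one of
\[
(;4),\quad(45),\quad(45;4),\quad(34),\quad(34;4),\quad(45\ 35).
\]
If one side is $(45\ 35)$, we have \x{76,96,179}{92,103}. Failing that, if
one side is $(34;4)$, we have \x{175,176}{86,95,96}. The remaining pairs
give \x{}{94,96,99}.

Now let there be no outer edge. If one side contains none of $(;543)$,
$(45;53)$, $(45\ 35)$, we have \x{}{105,107}. Suppose that each side
contains one of them. If a side contains $(45;543)$, we have
\x{105,153,182}{98}. Otherwise each side is $(;543)$, $(45;53)$,
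$(45\ 35)$ or $(45\ 35;4)$, and \x{105,152,183}{73,97,98,104}.

\subsubsection*{Case 3: three or more triples}

There are seven configurations of three triples. Six of them are
$F_{184},\dots,F_{189}$, so any three triples of $\K$ form a copy of
$345\ 245\ 013$. A fourth triple would have to be $012$, which gives
\x{195}{}. By $F_{190}$, $F_{192}$ and $F_{106}$, the points $0,1$ are
unmarked, and the edges other than $45$ are among $01$, $35$, $34$, $25$,
$24$. Each of the last four marks $4$ or $5$.

If $01$ is an edge, we have \x{194,195}{113}. If it is not and $2$ is
marked, we have \x{191}{111}. In the remaining case we have
\x{141,165,193}{112,114,115}. This completes the proof.\qed

\end{document}
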